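# Sample Size Thresholds for Discovering Connectome Subnetworks of Unknown Topology under Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Network-level analysis of brain connectome data assumes that disease-related edges are easier to find when they concentrate on few regions. We determine how much easier, when neither the topology of the subnetwork nor the dependence among edges is known. Our model has Gaussian edge measurements with known variances. All non-null edges lie among $n^\kappa$ of the $n$ regions, with at least $n^\delta$ edges per region on average, where $0<\delta<\kappa<1$. An exponent $\omega\in[0,1]$ measures the range of dependence. We find the leading constant in the minimax number of subjects needed for a low false discovery rate (FDR) and high sensitivity. Concentration improves on edge-wise testing exactly when $\omega<\delta$. We also give a polynomial-time procedure that controls the FDR in finite samples under every covariance and has sensitivity tending to one above a second explicit threshold. Below this threshold, all statistics of degree $n^{o(1)}$ have trivial worst-case squared error. This is evidence, though not proof, that no efficient method does better. The procedure rests on a worst-case theorem for the adaptive density $|E(S)|/|S|^\lambda$, which requires only that the noise has no unusually dense subgraph and no unusually large degree.

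**Keywords:** brain connectome, densest subgraph, dependent noise, false discovery rate, low-degree polynomials, sample size

## 1 Introduction

A group-level connectome study tests one hypothesis for each pair of brain regions. Edge-wise corrections for multiplicity are severe, so methods such as the network-based statistic pool evidence across edges (Zalesky et al., 2010). Wu et al. (2022) state the goal of such pooling as extracting a subnetwork with a low false discovery rate (FDR) and high sensitivity. Their adaptive dense subgraph discovery (ADSD) method maximizes $|W(S)|/|S|^\lambda$ by greedy peeling and selects $\lambda\in[1,2]$ by a likelihood.

The available theory does not say when this goal can be reached. Peeling has an approximation ratio of order $n^{(\lambda-1)(2-\lambda)}$ (Kawase and Miyauchi, 2018; Wu et al., 2022). The consistency results of Wu et al. concern a homogeneous block with independent edges. In a connectome, the affected edges may form hubs, bipartite patterns or many small modules, and the noise on nearby edges is correlated.

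Related theory also relies on independent edges. Information limits are known for a hidden community (Hajek et al., 2017) and for planted graphs of known shape (Lee et al., 2025; Huleihel, 2026). Rebafka et al. (2022) study FDR control under a latent block model. On the computational side, Bhaskara et al. (2010) identified the log-density threshold for dense subgraphs in sparse random graphs. Low-degree lower bounds at that threshold were proved by Dhawan et al. (2023) for detection and by Fu and Sohn (2026) for estimation. Carpentier et al. (2025) treat the case of many communities.

We allow arbitrary topology and unknown covariance in a Gaussian model with known variances. We obtain three results.

1. We find the minimax sample size, including its leading constant. It is smaller than the edge-wise sample size exactly when the subnetwork's degree exponent exceeds the dependence exponent.
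2. We give a polynomial-time procedure with finite-sample FDR control and an explicit sample size threshold. It needs no knowledge of the subnetwork's size, density or topology, or of the covariance.
3. We prove a matching lower bound for low-degree statistics.

Dependence is the main algorithmic obstacle. With independent noise, one can look for dense subgraphs of bounded size, which every sufficiently dense signal contains (Janzer et al., 2022). Even weakly dependent noise can contain such subgraphs in abundance. We therefore grow candidate node sets instead. Two of our three moves are the backbone and hair steps of Bhaskara et al. (2010). The third is a peeling step, which makes progress when dependence defeats the other two.

## 2 Methods

### 2.1 Background: group-level inference for dependent edges

Let $V$ be a set of $n$ regions, and index coordinates by the pairs $e\in\binom V2$. We observe independent vectors

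$$Y^1,\dots,Y^K\sim N(\Theta,\Sigma),\qquad \Sigma_{ee}=1,$$

for example standardized contrasts between matched patients and controls. Both $\Theta$ and $\Sigma$ are unknown, and $\Sigma$ may be singular. The signal graph is $H=\{e:\Theta_e\ne0\}$. For a reported edge set $\hat H$, define

$$\mathrm{FDR}=\mathbb E\frac{|\hat H\setminus H|}{|\hat H|\vee1},\qquad \mathrm{Sens}=\mathbb E\frac{|\hat H\cap H|}{|H|}.$$

For $U\subseteq V$, let $\Sigma[U]$ be the covariance matrix of the edges inside $U$, and let $\|\cdot\|$ be the spectral norm. Fix a sequence $\Lambda_n=n^{o(1)}$ with $\Lambda_n\ge\log^3n$. For constants $0<\delta<\kappa<1$, $\omega\in[0,1]$ and $r>0$, the class $\mathcal M_n(\kappa,\delta,\omega,r)$ consists of all $(\Theta,\Sigma)$ such that:

1. $H$ has at least $n^{\kappa+\delta}$ edges, all inside a node set $S_0$ with $|S_0|\le n^\kappa$;
2. $K\Theta_e^2\ge2r\log n$ for every $e\in H$;
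3. $\mathbb E\|\Sigma[U]\|\le\Lambda_n$ when $U$ contains each node independently with probability $n^{-\omega}$.

The effects may differ in size and sign. If the smallest effect has magnitude $\theta$, condition 2 reads $K\ge 2r\log n/\theta^2$. Thus $r$ is the constant in the sample size.

#### 2.1.1 The dependence exponent

Condition 3 says that the edges become weakly dependent when only one region in $n^\omega$ is kept. The classes grow with $\omega$. Every covariance with $\|\Sigma\|\le\Lambda_n$ is allowed at $\omega=0$, and every covariance is allowed at $\omega=1$.

Spatial smoothing gives intermediate values. Let $R$ be a correlation matrix on the regions with $\|R\|\le n^\omega$, and let $\Sigma$ be the standardized form of the covariance $R_{ik}R_{jl}+R_{il}R_{jk}$ between edges $ij$ and $kl$. Then $\|\Sigma[U]\|\le\|R_{U,U}\|^2$. The matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P(\|R_{U,U}\|\ge x)\le n(e/x)^x$ for $x\ge e$. Hence condition 3 holds for large $n$.

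### 2.2 Covering adaptive dense subgraphs

Fix an accuracy parameter $\eta\le1/2$ such that $1/\eta$ is an integer.

#### 2.2.1 Search with a known $\lambda$

Let $G$ be a graph on $N$ nodes and let $\lambda\in[1,2]$. Write $\mathcal N(v)$ for the neighbors of $v$, and $E(S)$ for the edges inside $S$. Let $e(X,B)$ be the number of ordered adjacent pairs in $X\times B$. Set

$$p=N^{\lambda-2},\qquad L=N^{\eta/4},\qquad \beta(X,B)=p|X||B|+L(|X|+|B|).$$

A graph on these nodes is **$\lambda$-sparse** if its degrees are at most $pN+L$ and $e(X,B)\le\beta(X,B)$ for all $X,B$. We call $(X,B)$ an **excess pair** if $e(X,B)>2\beta(X,B)$. If the noise edges form a $\lambda$-sparse graph, most adjacent pairs in an excess pair are signal edges.

For a node set $X$, define

$$B(X)=\{w:|\mathcal N(w)\cap X|>4(p|X|+L)\}.$$

A *move* replaces $X$ by one of the following sets:

- **expand:** $\bigcup_{v\in X}\mathcal N(v)$;
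- **intersect:** $X\cap\mathcal N(w)$, for any node $w$;
- **peel:** $\{v\in X:|\mathcal N(v)\cap B(X)|\ge j\}$, for any $j\in\{1,\dots,N\}$.

**Algorithm 1** (covering with a given $\lambda$)

1. Let $A$ be the set of nodes of degree greater than $pN+L$.
2. In $G-A$, list all sets $X$ reachable from a single node in at most $2/\eta^2$ moves.
3. If some listed $X$ makes $(X,B(X))$ an excess pair in $G-A$, choose one of its ordered adjacent pairs uniformly at random. Add both endpoints to $A$ and return to step 2.
4. Otherwise, output $A$.

The running time is $N^{O(1/\eta^2)}$. The *exhaustive version* examines all pairs of node sets in $G-A$ at step 3 and takes exponential time.

#### 2.2.2 Screening and validation

The complete procedure uses most subjects to build lists of candidate edges and the rest to validate them. Random panels of regions weaken the dependence. Validation uses the weighted form of the Benjamini–Yekutieli rule (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008).

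**Algorithm 2** (the complete procedure at FDR level $q$)

1. Reserve $\lceil\eta K\rceil$ subjects and compute their two-sided $z$-test p-values $P_e$. Compute the $z$-statistics $W_e$ from the other subjects.
2. For each $a\in\{\eta,2\eta,\dots,1-\eta\}$, color the regions independently and uniformly with $B_a=\lceil2n^a\rceil$ colors. A *panel* is the union of two color classes.
3. For a panel $U$ with $N=|U|\ge2$, and for $\lambda\in\{1,1+\eta,\dots,2\}$, let $G_\lambda$ consist of the edges inside $U$ with
$$|W_e|\ge t_\lambda:=1+\sqrt{2\log(4N^{2-\lambda})}.$$
Run Algorithm 1 on $G_\lambda$ to obtain $A$.
4. For each $\lambda'$ in the same grid and each power of two $j\le n$, let $A'$ be the nodes with at least $j$ neighbors in $A$ in $G_{\lambda'}$. The edges of $G_{\lambda'}$ between $A$ and $A'$ form this panel's list for the *setting* $(a,\lambda,\lambda',j)$. Smaller panels have empty lists.
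5. For each $\tau\in\{\eta,2\eta,\dots,2\}$, add a setting with the single list $\{e:|W_e|\ge\sqrt{2\tau\log n}\}$.
6. Give weight $1/M$ to each of the $M=O(\log n)$ settings. Divide it equally among that setting's lists, and divide each list's share equally among its edges. Let $w_e$ be the total weight of $e$, so that $\sum_ew_e\le1$.
7. Put $c_n=\sum_{i\le\binom n2}1/i$. Let $\hat R$ be the largest integer $R\ge0$ for which at least $R$ edges satisfy $P_e\le qw_eR/c_n$. Output $\hat H=\{e:P_e\le qw_e\hat R/c_n\}$.

Once the edge statistics are computed, the running time is $n^{O(1/\eta^2)}$.

## 3 Theoretical results

We first state a guarantee for a fixed graph, with no probability model for the signal or the noise.

**Theorem 1** (Worst-case property of Algorithm 1). *Let $N$ be sufficiently large in terms of $\eta$, and let $\lambda\in[1,2]$. Suppose that $G$ is the union of a $\lambda$-sparse noise graph and an arbitrary signal graph on a node set $S_0$. Then the output $A$ of Algorithm 1 satisfies $\mathbb E|A|\le2|S_0|$, and always*

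$$\max_{\emptyset\ne S\subseteq V(G)\setminus A}\frac{|E(S)|}{|S|^\lambda}<N^\eta .$$

Thus a set not much larger than the true subnetwork meets every subgraph of high adaptive density. The theorem also gives a meaning to the ADSD tuning parameter. A noise density $p$ calls for $\lambda=2+\log p/\log N$.

We next define the two thresholds. For $\omega\ge\delta$, put

$$r_{\rm stat}=r_{\rm comp}=2-\kappa-\delta .$$

For $\omega<\delta$, put $r_{\rm stat}=\kappa-\delta$ and $r_{\rm comp}=\max\{\kappa-\delta,\,r_\star\}$, where

$$r_\star=\begin{cases}\big(\sqrt{1-\omega}-\sqrt{\delta-\omega}\big)^2&\text{if }(\delta-\omega)(1-\omega)\le(\kappa-\omega)^2,\\[4pt]\dfrac{(\kappa-\delta)(1-\kappa)}{\kappa-\omega}&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 2** (Validity and sensitivity of Algorithm 2).

*(a) For all $n,K\ge2$, every $\Theta$ and every covariance with unit diagonal, both versions of Algorithm 2 have $\mathrm{FDR}\le q$.*

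*(b) Let $r>r_{\rm comp}$, and suppose $K\to\infty$ as $n\to\infty$ and $q\ge1/\log n$. For every sufficiently small fixed $\eta$, the polynomial-time version satisfies*

$$\inf_{\mathcal M_n(\kappa,\delta,\omega,r)}\mathrm{Sens}\to1.$$

*(c) For the exhaustive version, (b) holds with $r_{\rm stat}$ in place of $r_{\rm comp}$.*

For the converse, say that a statistic has *degree at most $D$* if it is a finite sum of Borel functions of polynomial growth, each depending on the data of at most $D$ edges. This includes all degree-$D$ polynomials in the raw or thresholded edge statistics. Failure of such statistics is a standard form of evidence for computational hardness (Schramm and Wein, 2022; Sohn and Wein, 2025). Write $\chi_e=I(e\in H)$.

**Theorem 3** (Matching lower bounds).

*(a) If $r<r_{\rm stat}$, every sequence of procedures satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n(\kappa,\delta,\omega,r)}(\mathrm{FDR}+1-\mathrm{Sens})\ge1.$$

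*(b) If $r<r_{\rm comp}$ and $1\le D=n^{o(1)}$, all families $(f_e)$ of statistics of degree at most $D$ satisfy*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n(\kappa,\delta,\omega,r)}\frac{\mathbb E\sum_e(f_e-\chi_e)^2}{|H|}\ge1.$$

*Both statements hold even when $\Sigma$ is known.*

For decisions $f_e\in\{0,1\}$, the loss in (b) counts false positives and false negatives. In both parts, the value 1 is attained by reporting nothing.

The proofs are given in Appendix A.

## 4 Results

Under independence, edge-wise thresholding requires $r>2-\kappa-\delta$ (Arias-Castro and Chen, 2017). Table 1 compares this constant with the two thresholds.

**Table 1.** Values of $r$ in the sample size $K\sim2r\log n/\theta^2$.

| $\kappa$ | $\delta$ | $\omega$ | Edge-wise | $r_{\rm comp}$ | $r_{\rm stat}$ |
|---|---|---|---|---|---|
| 2/3 | 1/2 | 0 | 5/6 | 1/6 | 1/6 |
| 1/2 | 1/9 | 0 | 25/18 | 4/9 | 7/18 |
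| 1/3 | 1/4 | 0 | 17/12 | 1/6 | 1/12 |
| 1/3 | 1/4 | 1/6 | 17/12 | 1/3 | 1/12 |
| 1/3 | 1/4 | 1/4 | 17/12 | 17/12 | 17/12 |

Whenever $\omega<\delta$, we have $r_{\rm comp}\le1-\delta<2-\kappa-\delta$, so an efficient network-level method improves on edge-wise testing. In this range $r_{\rm stat}$ is the sample size that would be needed if $S_0$ were known. If also $\kappa\ge(1+\omega)/2$ and $\delta\ge(1+3\omega)/4$, then $r_{\rm comp}=r_{\rm stat}$, and Algorithm 2 is optimal among all procedures.

The last three rows isolate the effect of dependence. As $\omega$ grows, the statistical threshold stays fixed while the computational threshold rises. At $\omega=\delta$, both jump to the edge-wise value.

## 5 Discussions

In this Gaussian model, the gain from dense subgraph discovery is governed by three exponents: the size of the subnetwork, its degree, and the range of dependence. No assumption on its topology is needed. An efficient search based on the adaptive density reaches the threshold below which low-degree statistics fail.

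The results have several limits. Theorem 3(b) concerns a restricted class of statistics, and Algorithm 2 is not claimed to belong to that class. The sensitivity guarantees are asymptotic and assume that all non-null edges lie in $S_0$. The exponent in the running time grows as $r$ approaches $r_{\rm comp}$, and we have not evaluated the algorithm on data. Finally, the thresholds are worst-case over each dependence class. Structured dependence, such as additive region effects, has a large $\omega$ but may be removable by direct modeling.

## 6 Appendix A

For $0\le a<\delta$, write

$$\kappa_a=\frac{\kappa-a}{1-a},\qquad\delta_a=\frac{\delta-a}{1-a}.$$

Equation (1) is equivalent to

$$\frac{r_\star}{1-\omega}=\max_{\delta_\omega\le c\le\kappa_\omega}(1-c)\Big(1-\frac{\delta_\omega}c\Big),\tag{2}$$

where the maximum is attained at $c=\min\{\kappa_\omega,\sqrt{\delta_\omega}\}$.

### 6.1 Auxiliary lemmas

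**Lemma 1** (Exceedance counts). *Let $(W_e)_{e\in\mathcal E}$ be Gaussian with any mean and with covariance of norm at most $\Lambda$. Put $\nu(t)=\#\{e:|W_e|\ge t\}$. For $t,x\ge1$, each of the following holds with probability at least $1-e^{-x}$:*

$$\nu(t)\le2\,\mathbb E\nu(t-1)+4\Lambda x,\qquad \mathbb E\nu(t+1)\le2\nu(t)+12\Lambda x.$$

*Proof.* The function

$$\psi_t(W)=\Big(\sum_e\min\{1,(|W_e|-t)_+\}^2\Big)^{1/2}$$

is 1-Lipschitz, and $\nu(t+1)\le\psi_t^2\le\nu(t)$. By Gaussian concentration, each one-sided deviation of $\psi_t$ from its mean exceeds $\sqrt{2\Lambda x}$ with probability at most $e^{-x}$. By the Gaussian Poincaré inequality, $\operatorname{Var}\psi_t\le\Lambda$ (Boucheron et al., 2013). With the stated probabilities, therefore,

$$\sqrt{\nu(t)}\le\psi_{t-1}\le\sqrt{\mathbb E\nu(t-1)}+\sqrt{2\Lambda x},$$

$$\sqrt{\mathbb E\nu(t+1)}\le\mathbb E\psi_t+\sqrt\Lambda\le\sqrt{\nu(t)}+\sqrt{2\Lambda x}+\sqrt\Lambda .$$

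Squaring gives both claims. □

The next lemma concerns a model with independent noise on $N$ nodes. The nodes receive independent labels $\sigma_i\in\{0,1,\dots,J\}$. Each nonzero label has probability $\rho$, with $J\rho\le1/2$. The edges receive independent Bernoulli$(\varepsilon)$ variables $\xi_e$, and

$$H=\{ij:\sigma_i=\sigma_j\ne0,\ \xi_{ij}=1\}.$$

Given $H$, the edge data are independent, with law $P=N(\theta,1)^{\otimes K}$ on $H$ and $Q=N(0,1)^{\otimes K}$ elsewhere. Put $\ell=dP/dQ$ and $\pi_0=\mathbb P(e\in H)=J\rho^2\varepsilon$.

The proof follows the orthogonal expansion of Sohn and Wein (2025). Like Dhawan et al. (2023) and Fu and Sohn (2026), it discards a rare event. Here that event is defined by likelihood ratios.

**Lemma 2** (Low-degree estimation). *Let $s\in(1,2]$ satisfy $N\rho^s=1$, and put $\zeta=\varepsilon^s\,\mathbb E_Q\ell^s$. If $4(D+2)^2\zeta\le1$, then every edge $e_0$ and every statistic $f$ of degree at most $D$ satisfy*

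$$\mathbb E(f-\chi_{e_0})^2\ge\pi_0-128\,\pi_0^s\,\mathbb E_Q\ell^s .$$

*Proof.* Draw $X_e\sim P$ and $Z_e\sim Q$ independently. Let the observation on $e$ be $X_e$ if $e\in H$, and $Z_e$ otherwise. We call $(\sigma,\xi,X)$ the latent variables. Write the Hoeffding decomposition of $f$ under $Q$ as

$$f(y)=\sum_{|\Gamma|\le D}f_\Gamma(y_\Gamma),$$

where each $f_\Gamma$ has zero $Q$-integral in each of its coordinates. Set $f_\Gamma=0$ for larger $\Gamma$.

Let $\mathcal G$ be the family of edge sets $\Gamma$, including the empty set, such that $|\Gamma|\le D$ and $\bar\Gamma=\Gamma\cup\{e_0\}$ is connected. Let $V_\Gamma$ be the node set of $\bar\Gamma$, and put $v_\Gamma=|V_\Gamma|$. Define

$$F_\Gamma(y)=\sum_{\Gamma'\subseteq H-V_\Gamma}f_{\Gamma\cup\Gamma'}(y,X_{\Gamma'}),\qquad \phi_\Gamma(y)=J\rho^{v_\Gamma}\varepsilon^{|\bar\Gamma|}\prod_{e\in\Gamma}\ell(y_e).$$

The random function $F_\Gamma$ involves only latent variables of nodes and edges disjoint from $V_\Gamma$.

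*The second moment.* Condition on the latent variables and decompose $f$ as a function of $Z$. If all nodes of $V_\Gamma$ have label 0, its component at $\Gamma$ is $F_\Gamma(Z_\Gamma)$. Orthogonality and independence give

$$\mathbb Ef^2\ge\sum_{\Gamma\in\mathcal G}2^{-v_\Gamma}\,\mathbb E\|F_\Gamma\|_{L^2(Q)}^2.\tag{3}$$

*The correlation.* Put $\Xi=\sum_{\Gamma\in\mathcal G}2^{v_\Gamma}\mathbb E_Q\phi_\Gamma^s$. Let $\mathcal A$ be the event that $e_0\in H$ and that $\phi_\Gamma(X_\Gamma)\le1$ for all $\Gamma\in\mathcal G$ contained in $H$. Since $\mathbb P(\bar\Gamma\subseteq H)=J\rho^{v_\Gamma}\varepsilon^{|\bar\Gamma|}$, a union bound and a change of measure give

$$\mathbb P(e_0\in H,\mathcal A^c)\le\sum_\Gamma\mathbb E_Q[\phi_\Gamma I(\phi_\Gamma>1)]\le\Xi.\tag{4}$$

Split each subset of $H$ into the components that meet $e_0$ and the remaining components. This gives

$$\mathbb E[f\mid\sigma,\xi,X]=\sum_{\Gamma\in\mathcal G,\ \Gamma\subseteq H}F_\Gamma(X_\Gamma).$$

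The event $\{\bar\Gamma\subseteq H\}$, the vector $X_\Gamma$ and the function $F_\Gamma$ are independent. Since $\mathcal A$ depends only on latent variables,

$$\mathbb E[fI_{\mathcal A}]\le\sum_\Gamma\mathbb E\int\phi_\Gamma I(\phi_\Gamma\le1)|F_\Gamma|\,dQ\le\sqrt{\Xi\,\mathbb Ef^2}.$$

The last step uses Cauchy–Schwarz, (3), and $\phi^2I(\phi\le1)\le\phi^s$. Together with (4), this yields $\mathbb E[f\chi_{e_0}]\le2\sqrt{\Xi\,\mathbb Ef^2}$. Hence

$$\mathbb E(f-\chi_{e_0})^2\ge\pi_0-4\Xi.$$

*Counting.* At most $N^{v-2}v^{2(m-1)}$ connected graphs contain $e_0$ and have $v$ nodes and $m$ edges. Here $v\le m+1\le D+2$. Each such graph equals $\bar\Gamma$ for at most two sets $\Gamma$. Since $\mathbb E_Q\ell^s\ge1$, both satisfy $\mathbb E_Q\phi_\Gamma^s\le J^s\rho^{sv}\zeta^m$. Using $N\rho^s=1$ and summing over $v$, we obtain

$$\Xi\le16J^s\rho^{2s}\zeta\sum_{m\ge1}\{2(D+2)^2\zeta\}^{m-1}\le32\,\pi_0^s\,\mathbb E_Q\ell^s.\qquad\square$$

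### 6.2 Proofs

#### 6.2.1 Proof of Theorem 1

*The size of $A$.* Every node removed in step 1 has a signal edge, so it lies in $S_0$. Let there be $h$ such nodes. In an excess pair, the noise accounts for fewer than half of the ordered adjacent pairs. Each round therefore selects a signal edge with conditional probability at least $1/2$. This can happen at most $(|S_0|-h)/2$ times. The expected number of rounds is thus at most $|S_0|-h$, and

$$\mathbb E|A|\le h+2(|S_0|-h)\le2|S_0|.$$

This argument also applies to the exhaustive version.

*The remaining density.* Work in the final graph $G-A$, whose degrees are at most $pN+L\le2LN^{\lambda-1}$. Suppose that a set $S$ of size $k\ge1$ has $|E(S)|\ge N^\eta k^\lambda$. Repeatedly deleting nodes of degree less than $|E(S)|/k$ leaves a nonempty set $F\subseteq S$ of minimum degree at least

$$d=\lceil N^\eta k^{\lambda-1}\rceil.$$

In particular $k\ge N^\eta$, so $c=\log k/\log N$ lies in $[\eta,1]$. For nonempty $X$, define

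$$\Phi(X)=|X\cap F|/|X|^c.$$

We claim that if $X$ meets $F$ and $(X,B(X))$ is not an excess pair, then some move multiplies $\Phi$ by at least $N^{\eta^2/2}$.

Put $x=|X\cap F|$ and $B=B(X)$. From each node of $X\cap F$, draw arcs to $d$ of its neighbors in $F$. There are $xd$ arcs.

**Case 1: at least half of the arcs end in $B$.** By the definition of $B$, we have $e(X,B)>4(p|X|+L)|B|$. Since the pair is not an excess pair,

$$e(X,B)\le2(p|X|+L)|B|+2L|X|<\tfrac12e(X,B)+2L|X|.$$

Thus $e(X,B)<4L|X|$. Peeling with $j=\lceil d/4\rceil$ gives a set $X'$ with $|X'|\le16L|X|/d$. The nodes outside $X'$ send at most $xd/4$ arcs to $B$ in total, so $|X'\cap F|\ge x/4$. Therefore

$$\Phi(X')/\Phi(X)\ge\tfrac14\big(d/(16L)\big)^c\ge N^{3\eta^2/4}/64.$$

**Case 2: more than half of the arcs end outside $B$, and $p|X|\le L$.** A node outside $B$ receives at most $8L$ arcs. The expanded set $X'$ therefore contains at least $xd/(16L)$ nodes of $F$. Also $|X'|\le2LN^{\lambda-1}|X|$. Since $N^c=k$,

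$$\Phi(X')/\Phi(X)\ge\frac d{32L^2k^{\lambda-1}}\ge N^{\eta/2}/32.$$

**Case 3: more than half of the arcs end outside $B$, and $p|X|>L$.** Some $w\in F\setminus B$ receives at least $xd/(2k)$ arcs. The set $X'=X\cap\mathcal N(w)$ has size at most $8p|X|$. Since $p^c=k^{\lambda-2}$,

$$\Phi(X')/\Phi(X)\ge\frac d{16k^{\lambda-1}}\ge N^\eta/16.$$

This proves the claim for large $N$. Start at a single node of $F$, where $\Phi=1$. The algorithm has stopped, so no listed set gives an excess pair. After $2/\eta^2$ moves we reach $\Phi(X)\ge N$. This contradicts $\Phi(X)\le|X|^{1-c}<N$. □

#### 6.2.2 Proof of Theorem 2

**Part (a).** Condition on the weights. They are independent of the p-values, and every null p-value is uniform. Put $\alpha_e=qw_e/c_n$. If $e$ is reported and $P_e\in((i-1)\alpha_e,i\alpha_e]$, then $|\hat H|\ge\hat R\ge i$. Hence

$$\mathrm{FDR}\le\sum_{e\notin H}\ \sum_{i\le\binom n2}\frac{\alpha_e}i\le q.$$

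**Parts (b) and (c).** All estimates below are uniform over the class. Let

$$H^*=\{e\in H:w_e\ge1/(6M|H|)\}.$$

It suffices to prove

$$\mathbb E|H\setminus H^*|=o(|H|).\tag{5}$$

Indeed, the validation statistic of each signal edge has mean at least $\sqrt{2\eta r\log n}$ in absolute value. Thus $\mathbb P(P_e>\log^{-4}n)\to0$. By (5) and Markov's inequality, the number $R$ of edges in $H^*$ with $P_e\le\log^{-4}n$ is $(1-o_p(1))|H|$. When $R\ge|H|/2$ and $n$ is large, each of these edges satisfies

$$qw_eR/c_n\ge q/(12Mc_n)\ge\log^{-4}n.$$

Then $\hat R\ge R$, and all of them are reported.

Suppose first that $\omega\ge\delta$. For small $\eta$, there is a grid value $\tau$ with $2-\kappa-\delta<\tau<(1-\eta)r$. Its list contains each signal edge with probability $1-o(1)$. Its expected number of null edges is at most $n^{2-\tau}=o(|H|)$. This gives (5). From now on assume $\omega<\delta$.

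*Step 1: choosing the setting.* For part (b), put $r_0=r_\star/(1-\omega)$. Take $\lambda=1$ if $\delta_\omega\le\kappa_\omega^2$. Otherwise take

$$2-\lambda=\frac{\kappa_\omega-\delta_\omega}{\kappa_\omega(1-\kappa_\omega)}\in(0,1).$$

In both cases $2-\lambda>r_0$, and substitution gives

$$\kappa_\omega(\lambda-1)+\big(\sqrt{2-\lambda}-\sqrt{r_0}\big)^2=\delta_\omega.$$

Write $r_a=(1-\eta)r/(1-a)$. We have $r>r_\star$ and $r>\kappa-\delta$. By continuity, for every sufficiently small $\eta$ there are grid values $a\in(\omega,\delta)$, $\lambda$ and $\lambda'$ such that

$$\kappa_a(\lambda-1)+\eta+\big(\sqrt{2-\lambda}-\sqrt{r_a}\big)_+^2<\delta_a,\tag{6}$$

$$\kappa_a-\delta_a<2-\lambda'<r_a,\qquad\eta<\delta_a.\tag{7}$$

For part (c), we require only (7) and set $\lambda=\lambda'$.

*Step 2: a typical panel.* A given panel $U$ contains each node independently with probability $\pi=2/B_a\le n^{-\omega}$. Put $k_0=2\pi n^\kappa$ and $m_0=\pi^2|H|$. The number $|H[U]|$ of signal edges inside $U$ has mean $m_0$. Its variance is at most

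$$m_0+\pi^3\sum_v\deg_H(v)^2\le m_0+2\pi^3|H|n^\kappa=o(m_0^2),$$

because $a<\delta$. With probability $1-o(1)$, therefore,

$$N=|U|\in[\pi n/2,2\pi n],\quad|S_0\cap U|\le k_0,\quad|H[U]|\le2m_0,\quad\|\Sigma[U]\|\le\Lambda_n\log n.$$

Condition on such a panel. Then $k_0\asymp N^{\kappa_a}$, and $m_0$ is at least a constant multiple of $N^{\kappa_a+\delta_a}$. For large $n$, we also have $36\|\Sigma[U]\|\log N\le L$.

*Step 3: the thresholded graphs.* A null edge has $\mathbb P(|W_e|\ge t_\lambda-1)\le p/4$. Apply the first inequality of Lemma 1 to the null edges between nonempty sets $X$ and $B$, with $x=3(|X|+|B|)\log N$. Each edge contributes at most two ordered pairs, so the null edges contribute at most $\beta(X,B)$ to $e(X,B)$. Apply it also to the null edges at each node, with $x=3\log N$. The failure probabilities sum to $o(1)$. Thus, with probability $1-o(1)$, the null edges of $G_\lambda$ form a $\lambda$-sparse graph. The same holds for $\lambda'$.

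Every signal edge satisfies $\mathbb P(|W_e|\ge t_\lambda+1)\ge\vartheta$, where

$$\vartheta=N^{-(\sqrt{2-\lambda}-\sqrt{r_a})_+^2-o(1)}.$$

Apply the second inequality of Lemma 1 to $H[S]$, with $x=3|S|\log N$. With probability $1-o(1)$, all $S\subseteq U$ then satisfy

$$\vartheta\,|H[S]|\le2|E_{G_\lambda}(S)|+L|S|.\tag{8}$$

Finally, (7) and Markov's inequality show that $G_{\lambda'}$ misses only $o_p(m_0)$ edges of $H[U]$.

*Step 4: covering the signal.* By Theorem 1 and Markov's inequality, $|A|\le k_0\log n$ with probability $1-o(1)$. Let $S=(S_0\cap U)\setminus A$. In part (b), Theorem 1, (8) and (6) give

$$|H[S]|\le3N^\eta k_0^\lambda/\vartheta=o(m_0).$$

In part (c), $(S,S)$ is not an excess pair, so $|E_{G_\lambda}(S)|\le pk_0^2+2Lk_0$. Here $\vartheta=N^{-o(1)}$, and (7) and (8) again give $|H[S]|=o(m_0)$. In both cases, all but $o(m_0)$ edges of $H[U]$ have an endpoint in $A$.

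*Step 5: the candidate list.* Put $p'=N^{\lambda'-2}$, and let $j$ be the largest power of two not exceeding $N^{\delta_a}/\log n$. By (7), $p'|A|+L\le j/2$. All edges at nodes of $A'\setminus S_0$ are null, so

$$j\,|A'\setminus S_0|\le(p'|A|+L)\,|A'\setminus S_0|+L|A|.$$

It follows that $|A'\setminus S_0|\le|A|$, and hence $|A'|\le2k_0\log n$. The number of null edges in the list is at most

$$2p'k_0^2\log^2n+3Lk_0\log n=o(m_0).$$

The list therefore has at most $3m_0$ edges. Among the signal edges of $G_{\lambda'}$ that meet $A$, it omits at most $k_0j=o(m_0)$. Each of its edges has weight at least

$$\frac1{3M\binom{B_a}2m_0}\ge\frac1{6M|H|}.$$

We have shown that $|H[U]\setminus H^*|/m_0\to0$ in probability. This ratio is bounded in $L^2$ by Step 2, so its expectation also tends to zero. Every edge lies in a panel, and $\binom{B_a}2m_0\le2|H|$. Summing over panels proves (5). □

#### 6.2.3 Proof of Theorem 3

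Throughout, every signal edge has mean $\theta=\sqrt{2r\log n/K}$.

*Block noise.* Given $b$, divide the regions into $N=\lfloor n/b\rfloor$ blocks of size $b$, with fewer than $b$ regions left over. Let all $b^2$ edges between two distinct blocks carry identical data, independently across pairs of blocks. Let all other edges be independent and null.

If $T$ is the largest number of nodes of $U$ in one block, then $\|\Sigma[U]\|\le1+T^2$. For $b\le33n^\omega$, a binomial tail bound gives $\mathbb P(T\ge x)\le n(33e/x)^x$ for positive integers $x$. Hence $\mathbb E\|\Sigma[U]\|=O(\log^2n)$, and condition 3 holds for large $n$.

Each prior below has a fixed covariance. Let $\mathcal C$ be the event that the parameter belongs to $\mathcal M_n(\kappa,\delta,\omega,r)$.

**Part (a).** We use one of two priors.

- If $\omega<\delta$, take $\Sigma=I$ and fix $\lfloor n^\kappa\rfloor$ nodes. Make each edge among them non-null independently with probability $\varepsilon=8n^{\delta-\kappa}$.
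- If $\omega\ge\delta$, take block noise with $b=\lceil32n^\delta\rceil$. Make each pair of blocks non-null independently with probability $\varepsilon=8n^{\kappa+\delta-2}$.

In both cases $\mathbb E|H|\sim4n^{\kappa+\delta}$. Chernoff's bound gives $n^{\kappa+\delta}\le|H|\le8n^{\kappa+\delta}$ with probability $1-\exp(-n^{\Omega(1)})$. In the second case, $H$ then has at most $2|H|/b\le n^\kappa$ nodes. Thus

$$\mathbb P(\mathcal C^c)\le\exp(-n^{\Omega(1)}).\tag{9}$$

Let $u_e=\mathbb P(e\in H\mid\text{data})$. On an edge that can be non-null, $u_e=\varepsilon\ell/(1-\varepsilon+\varepsilon\ell)$. Under $P$, we have $\ell=n^{r+o_p(1)}$. Since $\varepsilon=8n^{-r_{\rm stat}}$ and $r<r_{\rm stat}$, it follows that $\mathbb E_Pu_e\to0$. As $\mathbb Eu_e^2=\mathbb E[u_e\chi_e]=\varepsilon\,\mathbb E_Pu_e$, we obtain

$$\mathbb E\sum_eu_e^2=o(n^{\kappa+\delta}).\tag{10}$$

For any procedure, the false discovery proportion plus the missed proportion of $H$ is at least

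$$1-\frac{|\hat H\cap H|}{\sqrt{(|\hat H|\vee1)\,|H|}}.$$

By Cauchy–Schwarz, the posterior mean of $|\hat H\cap H|/\sqrt{|\hat H|\vee1}$ is at most $(\sum_eu_e^2)^{1/2}$. By (9) and (10), the expected loss on $\mathcal C$ is at least $1-o(1)$. This proves (a).

**Part (b).** We first construct a prior that satisfies (9) and

$$\mathbb E\sum_e(f_e-\chi_e)^2\ge(1-o(1))\,\mathbb E|H|.\tag{11}$$

If $r<r_{\rm stat}$, the priors above suffice. Indeed, $\mathbb E(f_e-\chi_e)^2\ge\mathbb E\chi_e-\mathbb Eu_e^2$ for every statistic $f_e$.

The remaining case is $\omega<\delta$ and $\kappa-\delta\le r<r_\star$. Put $r'=r/(1-\omega)$, and let $c_0$ attain the maximum in (2). Then

$$c_0-\delta_\omega\le\kappa_\omega-\delta_\omega\le r'<\frac{1-c_0}{c_0}(c_0-\delta_\omega),$$

so $\delta_\omega<c_0<1/2$. For a small constant $\gamma>0$, put

$$c=c_0-\gamma,\qquad\bar\kappa=\kappa_\omega-\gamma,\qquad\bar\delta=\delta_\omega+2\gamma.$$

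Choose $\gamma$ so that $\bar\delta<c$ and

$$r'<(1-c)(1-\bar\delta/c).\tag{12}$$

Use block noise with $b=\lfloor n^\omega\rfloor$. On the $N$ blocks, use the model of Lemma 2 with

$$\rho=N^{c-1},\qquad J=\lfloor N^{\bar\kappa-c}\rfloor,\qquad\varepsilon=N^{\bar\delta-c},\qquad s=\frac1{1-c}.$$

Apply Chernoff's bound to the label counts and then to the edge count. With probability $1-\exp(-n^{\Omega(1)})$, the signal occupies at most $2bN^{\bar\kappa}=o(n^\kappa)$ regions. With the same probability, its number of edges has order $b^2N^{\bar\kappa+\bar\delta}$, which exceeds $n^{\kappa+\delta}$. Thus (9) holds.

We have $N\rho^s=1$, $s<2$ and $\mathbb E_Q\ell^s=n^{s(s-1)r}$. By (12),

$$\zeta=N^{s\{\bar\delta-c+(s-1)r'\}+o(1)}=N^{-\Omega(1)}.$$

Lemma 2 therefore applies for $D=n^{o(1)}$. Moreover,

$$\pi_0^{s-1}\,\mathbb E_Q\ell^s=N^{(s-1)(\bar\kappa+\bar\delta-2+sr')+o(1)}\to0,$$

because $sr'<1-\bar\delta/c<1-\bar\delta$ and $\bar\kappa<1$. Condition on the independent null edges that do not join two distinct blocks. Each $f_e$ is then a statistic of degree at most $D$ in the block data. Summing Lemma 2 over the edges between blocks proves (11).

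It remains to restrict the prior to $\mathcal C$. Each prior is generated by at most $n^2$ independent discrete variables, namely the labels and edge indicators. Each of their possible values has probability at least $n^{-2}$. Let $g\ge0$ be the conditional expectation of $\sum_e(f_e-\chi_e)^2$ given these variables. Then $g$ is a sum of functions that each involve at most $6D$ of them.

The Hoeffding decomposition of $g$ thus has $n^{O(D)}$ terms. Each term is a signed sum of at most $2^{6D}$ conditional expectations of $g$ given at most $6D$ variables. Each such conditional expectation lies between $0$ and $n^{12D}\mathbb Eg$. Hence $\max g\le n^{O(D)}\mathbb Eg$, and (9) gives $\mathbb E[gI_{\mathcal C^c}]=o(\mathbb Eg)$.

If $\mathcal R$ denotes the supremum in (b), we conclude from (11) that

$$\mathcal R\,\mathbb E|H|\ge\mathbb E[gI_{\mathcal C}]\ge(1-o(1))\,\mathbb E|H|.\qquad\square$$
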